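# Localizing the Constraints for c-Representations by Setting Impacts to Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The c-representations of a conditional belief base are given by the solutions of a constraint system. Spiegel, Beierle, Kern-Isberner, and Hahn consider consistent belief bases that have a fully localized conditional constraint splitting into two subbases with respect to the subset rules R1 and R2. They show that the reduced system can then be both built and solved on the subbases. Their proof simulates global and local rewriting steps against each other. In this article, we obtain the result from one chain of four equalities, based on the fact that deleting a conditional affects the other constraints exactly as giving it impact zero does. The proof works for any finite number of subbases. Its conclusion about solutions extends to every reduction that replaces each constraint by an equivalent one, which includes the rules R1–R5.

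**Highlights**

- For the rules R1 and R2, one computation shows that a fully localized splitting localizes both the solutions and the reduced constraints.
- No rewriting sequences are compared, and no auxiliary result from the literature is needed.
- For the solutions, the rules R3, R4, and R5 may be used as well.

## 1. Introduction

A conditional $(B|A)$ expresses that $B$ normally holds when $A$ does. A finite set $\Delta$ of conditionals can be interpreted by ranking functions [1], and in particular by c-representations [2], which charge a world a fixed impact for each conditional it falsifies. The admissible impacts are the solutions of a constraint satisfaction problem $\mathit{CSP}(\Delta)$ [2, 3]. Since each constraint may involve every conditional, it is useful to know when the problem can be handed over to subbases.

Constraint splittings [5, 6] and safe covers [7] approach this question by simplifying $\mathit{CSP}(\Delta)$ and inspecting the remaining dependencies. Spiegel, Beierle, Kern-Isberner, and Hahn [8] introduce conditional constraint splittings, whose subbases may overlap. They point out that solving a part of the global system is different from solving the system that a subbase generates on its own. Their main technical result, stated in the last two propositions of [8, Section 6], is that this difference vanishes for binary fully localized splittings with respect to $\theta=\{R1,R2\}$.

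The proof in [8] introduces a restriction operator on constraints and relates it to projection and to the local systems in three auxiliary statements. It then shows, through nested case distinctions, that rule applications on the local and global systems can mirror each other in both directions. A further proposition passes from constraints to solutions. We avoid this route by comparing the *values* of the minima in the constraints. For consistent belief bases, the setting of [8], our contributions are:

- We give a short, self-contained proof of both propositions, for any finite number of subbases (Theorem 1).
- We extend the statement about solutions to all reductions that preserve each constraint up to equivalence (Proposition 2), and we show that R1–R5 do so (Proposition 3).

Section 2 fixes notation, and Section 3 recalls the constraints and their splittings. Section 4 contains the proof and its extension. Section 5 discusses related work, and Section 6 concludes.

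## 2. Formal Basics

Let $\Omega$ be the set of worlds over a finite propositional signature. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$. A conditional $\delta=(B|A)$ is verified by the worlds in $\mathit{ver}(\delta)=\{\omega\mid\omega\models AB\}$ and falsified by those in $\mathit{fal}(\delta)=\{\omega\mid\omega\models A\overline B\}$. We use $\mathbb N=\{0,1,2,\dots\}$ and $\min\emptyset=\infty$.

A *belief base* is a finite set $\Delta$ of conditionals. It is *consistent* if there is a ranking function $\kappa:\Omega\to\mathbb N$, $\kappa^{-1}(0)\neq\emptyset$, with $\min\kappa(\mathit{ver}(\delta))<\min\kappa(\mathit{fal}(\delta))$ for all $\delta\in\Delta$. As in [8], all belief bases are assumed to be consistent. We need only the consequence $\mathit{ver}(\delta)\neq\emptyset$, which rules out the expression $\infty-\infty$ below.

An *impact vector* is an element $\eta\in\mathbb N^\Delta$, and $\eta|_D$ is its projection to $D\subseteq\Delta$. For a family $\mathcal X$ of subsets of $\Delta$, let

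$$\mu(\mathcal X,\eta)=\min_{S\in\mathcal X}\ \sum_{\gamma\in S}\eta_\gamma .$$

## 3. c-Representations and Conditional Splittings

This section contains only known definitions and an example.

**Definition 1 (constraint system [2, 3, 4]).** The *constraint-inducing sets* of $\delta\in\Delta$ are

$$\begin{aligned}
\mathcal V_\Delta(\delta)&=\big\{\{\gamma\in\Delta\setminus\{\delta\}\mid\omega\in\mathit{fal}(\gamma)\}\ \big|\ \omega\in\mathit{ver}(\delta)\big\},\\
\mathcal F_\Delta(\delta)&=\big\{\{\gamma\in\Delta\setminus\{\delta\}\mid\omega\in\mathit{fal}(\gamma)\}\ \big|\ \omega\in\mathit{fal}(\delta)\big\}.
\end{aligned}$$

The system $\mathit{CSP}(\Delta)$ consists of the constraints

$$C_\Delta(\delta):\quad \eta_\delta>\mu(\mathcal V_\Delta(\delta),\eta)-\mu(\mathcal F_\Delta(\delta),\eta)\qquad(\delta\in\Delta).$$

Its set of solutions in $\mathbb N^\Delta$ is denoted by $\mathit{Sol}(\Delta)$. Each solution yields the c-representation $\kappa_\eta(\omega)=\sum_{\gamma\in\Delta:\ \omega\in\mathit{fal}(\gamma)}\eta_\gamma$.

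A *reduction* $\psi$ replaces the constraint-inducing sets by families $\mathcal V^\psi_\Delta(\delta)$ and $\mathcal F^\psi_\Delta(\delta)$ of subsets of $\Delta\setminus\{\delta\}$. This gives constraints $C^\psi_\Delta(\delta)$ and a system $\mathit{CSP}^\psi(\Delta)$, whose *projection* to $D\subseteq\Delta$ is

$$\mathit{CSP}^\psi(\Delta)|_D=\{C^\psi_\Delta(\delta)\mid\delta\in D\}.$$

The rules R1 and R2 [4] delete a member of $\mathcal V$ or $\mathcal F$, respectively, that properly contains another member of the same family. The reduction $\theta$ applies them exhaustively. It turns a family $\mathcal X$ into the family $\mathcal X^\theta$ of its inclusion-minimal members, because these can never be deleted and every other member contains one of them.

**Definition 2 (dependence [5], safe cover [7]).** A conditional $\delta$ *directly depends* on $\gamma$ in $\Delta$ with respect to $\psi$ if $\gamma$ lies in a member of $\mathcal V^\psi_\Delta(\delta)$ or $\mathcal F^\psi_\Delta(\delta)$. *Dependence* is the reflexive and transitive closure of this relation. A subbase $D$ is *closed* if none of its elements depends in $\Delta$ on an element of $\Delta\setminus D$. A *safe cover* of $\Delta$ is a collection of closed subbases with union $\Delta$.

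Thus, $D$ is closed exactly if, for every $\delta\in D$, all members of $\mathcal V^\psi_\Delta(\delta)$ and $\mathcal F^\psi_\Delta(\delta)$ are subsets of $D$.

**Definition 3 (fully localized conditional constraint splitting [8]).** Subbases $\Delta_1,\dots,\Delta_m$ form a *fully localized conditional constraint splitting* of $\Delta$ with respect to $\psi$, given $\Delta_0\subseteq\Delta$, if

1. $\Delta=\Delta_1\cup\dots\cup\Delta_m$,
2. for distinct $i,j\geq1$, no element of $\Delta_i\setminus\Delta_0$ depends in the belief base $\Delta\setminus\Delta_0$ on an element of $\Delta_j\setminus\Delta_0$, and
3. each of $\Delta_0,\Delta_1,\dots,\Delta_m$ is closed.

By conditions 1 and 3, such a splitting is a safe cover.

**Definition 4 (safe conditional c-solution splitting [8]).** Subbases $\Delta_1,\dots,\Delta_m$ with union $\Delta$ form a *safe conditional c-solution splitting* of $\Delta$ if

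$$\mathit{Sol}(\Delta)=\{\eta\in\mathbb N^\Delta\mid \eta|_{\Delta_i}\in\mathit{Sol}(\Delta_i)\text{ for }i=1,\dots,m\}.$$

In [8], this notion is defined for $m=2$. We borrow the running example of that article.

**Example 1.** Let $\Delta^b$ consist of $\delta_1=(f|b)$, $\delta_2=(\overline f|p)$, $\delta_3=(b|p)$, and $\delta_4=(w|b)$. Writing $\eta_k$ for $\eta_{\delta_k}$, the system $\mathit{CSP}^\theta(\Delta^b)$ reads

$$\eta_1>0,\qquad\eta_2>\min\{\eta_1,\eta_3\},\qquad\eta_3>\min\{\eta_1,\eta_2\},\qquad\eta_4>0.$$

Hence, $\Delta_1^b=\{\delta_1,\delta_2,\delta_3\}$ and $\Delta_2^b=\{\delta_1,\delta_4\}$ form a safe cover with respect to $\theta$.

## 4. From Constraint Splitting to c-Solution Splitting

### 4.1. The Rules R1 and R2

For fully localized splittings with $m=2$, the two parts of the following theorem are the last two propositions of [8, Section 6].

**Theorem 1.** *Let $\Delta$ be a consistent belief base. Let $\{\Delta_1,\dots,\Delta_m\}$ be a fully localized conditional constraint splitting, or just a safe cover, of $\Delta$ with respect to $\theta$. Then*

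*(a) $\{\Delta_1,\dots,\Delta_m\}$ is a safe conditional c-solution splitting of $\Delta$, and*

*(b) $\mathit{CSP}^\theta(\Delta)|_{\Delta_i}=\mathit{CSP}^\theta(\Delta_i)$ for $i=1,\dots,m$.*

*Proof.* Fix $D=\Delta_i$ and $\delta\in D$, and let $\mathcal X$ stand for either $\mathcal V$ or $\mathcal F$. For any $\eta\in\mathbb N^\Delta$, let $\eta^D$ agree with $\eta$ on $D$ and be zero elsewhere. Then

$$\begin{aligned}
\mu(\mathcal X_D(\delta),\eta)
&=\mu(\mathcal X_\Delta(\delta),\eta^D)&&\text{each world gives the same sum on both sides}\\
&=\mu(\mathcal X^\theta_\Delta(\delta),\eta^D)&&\text{a superset never has a smaller sum}\\
&=\mu(\mathcal X^\theta_\Delta(\delta),\eta)&&\text{all members of }\mathcal X^\theta_\Delta(\delta)\text{ are subsets of }D\\
&=\mu(\mathcal X_\Delta(\delta),\eta)&&\text{a superset never has a smaller sum.}
\end{aligned}\tag{1}$$

(a) By (1), $\eta$ satisfies $C_\Delta(\delta)$ iff $\eta|_D$ satisfies $C_D(\delta)$. Since the subbases cover $\Delta$, the vector $\eta$ satisfies all global constraints iff its projections satisfy all local ones.

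(b) For $T\subseteq\Delta$, let $\eta$ be $0$ on $T$ and $1$ elsewhere. A family then has $\mu$-value $0$ iff $T$ contains one of its members. By (1), the sets $T$ with this property are the same for $\mathcal X_D(\delta)$ and $\mathcal X_\Delta(\delta)$. The minimal such sets $T$ are precisely the minimal members of the family. Thus $\mathcal X^\theta_D(\delta)=\mathcal X^\theta_\Delta(\delta)$, and so $C^\theta_D(\delta)=C^\theta_\Delta(\delta)$. $\square$

Note that (1) holds for all impact vectors, so $\eta^D$ need not be a solution of any system. If $\delta$ cannot be falsified, the families $\mathcal F$ are empty and (1) reads $\infty=\infty$ for them. The next example illustrates the first equality.

**Example 2.** In $\Delta^b$, the unreduced constraint of $\delta_2$ is

$$\eta_2>\min\{\eta_1,\eta_3,\eta_1+\eta_4\}-\min\{0,\eta_3,\eta_4\}.$$

Putting $\eta_4=0$ yields $\eta_2>\min\{\eta_1,\eta_3\}-\min\{0,\eta_3\}$, which is the constraint of $\delta_2$ in $\Delta_1^b$. The reduced form in Example 1 shows that the value of $\eta_4$ is irrelevant, so the two constraints are equivalent.

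### 4.2. Further Reductions

The proof of Theorem 1 is complete. We now record that the argument for part (a) needs only the following property of $\theta$.

**Definition 5 (constraint-preserving reduction).** A reduction $\psi$ is *constraint-preserving* on $\Delta$ if, for each $\delta\in\Delta$, the constraints $C^\psi_\Delta(\delta)$ and $C_\Delta(\delta)$ are satisfied by the same vectors in $\mathbb N^\Delta$.

**Proposition 2.** *Let $\psi$ be constraint-preserving on a consistent belief base $\Delta$. Then every safe cover of $\Delta$ with respect to $\psi$, and in particular every fully localized conditional constraint splitting with respect to $\psi$, is a safe conditional c-solution splitting.*

*Proof.* Let $D$ belong to the cover, let $\delta\in D$, and let $\eta\in\mathbb N^\Delta$. Writing $\models$ for satisfaction of a constraint, we have

$$\eta|_D\models C_D(\delta)\iff\eta^D\models C_\Delta(\delta)\iff\eta^D\models C^\psi_\Delta(\delta)\iff\eta\models C^\psi_\Delta(\delta)\iff\eta\models C_\Delta(\delta).$$

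The first step uses $\eta^D_\delta=\eta_\delta$ and the first equality of (1), which holds for every subbase. The second and fourth steps are Definition 5. The third holds because $D$ is closed, so that $C^\psi_\Delta(\delta)$ mentions only impacts of conditionals in $D$. The claim follows since the subbases cover $\Delta$. $\square$

The identity is constraint-preserving, so Proposition 2 contains the separate result of [8] for unreduced systems. It also applies to the following rules listed in [8], each of which acts on the pair $\langle\mathcal V,\mathcal F\rangle$ of a single constraint.

- **R3.** If a conditional $\gamma$ lies in all members of $\mathcal V$ and $\mathcal F$, remove it from all of them.
- **R4.** If $\mathcal V=\mathcal F$, replace both by $\{\emptyset\}$.
- **R5.** If $\mathcal V=\{S\mathbin{\dot\cup}T\mid S\in\mathcal S\}$ and $\mathcal F=\{S\mathbin{\dot\cup}T'\mid S\in\mathcal S\}$, replace them by $\{T\}$ and $\{T'\}$.

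**Proposition 3.** *On a consistent belief base, every finite sequence of applications of R1–R5 is constraint-preserving.*

*Proof.* Each family $\mathcal V$ is nonempty at the start and stays so under all five rules. R1 and R2 change neither minimum. R3, R4, and R5 subtract the same finite number from both minima, namely $\eta_\gamma$, $\mu(\mathcal V,\eta)$, and $\mu(\mathcal S,\eta)$, respectively. Hence, no rule changes the value of the right-hand side of a constraint. $\square$

The additional rules reveal solution splittings that $\theta$ misses.

**Example 3.** Let $\Delta$ consist of $\delta_1=(b|a)$ and $\delta_2=(\overline a|\top)$. Then $\mathcal V_\Delta(\delta_1)=\mathcal F_\Delta(\delta_1)=\{\{\delta_2\}\}$, $\mathcal V_\Delta(\delta_2)=\{\emptyset\}$, and $\mathcal F_\Delta(\delta_2)=\{\emptyset,\{\delta_1\}\}$. The subbase $\{\delta_1\}$ is not closed with respect to $\theta$. After applying R2 and R3, all four families equal $\{\emptyset\}$. By Propositions 2 and 3, $\{\{\delta_1\},\{\delta_2\}\}$ is a safe conditional c-solution splitting.

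In Proposition 2, it would not be enough for $\psi$ to preserve the solutions of the system as a whole. This is shown by the counterexample of [8] for the rule R6, which rewrites two constraints jointly.

**Example 4.** Applied to $\mathit{CSP}^\theta(\Delta^b)$, R6 replaces the second and third constraints by $\eta_2>\eta_1$ and $\eta_3>\eta_1$. The solutions are unchanged, and $\{\delta_1,\delta_2\}$ and $\{\delta_1,\delta_3,\delta_4\}$ become closed. However, the vector $(1,1,1,1)$ projects to solutions of both local systems without solving the global one. Accordingly, R6 is not constraint-preserving: $(2,2,1,1)$ satisfies $\eta_2>\min\{\eta_1,\eta_3\}$ but not $\eta_2>\eta_1$.

## 5. Related Work

The closest work is [8]. The statement of Theorem 1 for binary fully localized splittings is due to its authors. So is the observation that their counterexample is caused by R6, the only rule that spans two constraints. Their positive results linking constraint splittings to solution splittings concern the identity and $\theta$.

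The individual facts behind our proof are elementary and have precedents. The first equality of (1) is the numerical counterpart of the lemma in [8] that restricting the unreduced system to a subbase gives the system of that subbase. The second and fourth equalities express the soundness of R1 and R2 [4]. Part (b) uses the standard fact that a finite antichain is determined by the supersets of its members. Our contribution is to combine these facts at the level of values, which makes the simulation of rewriting steps unnecessary.

Safe covers are due to Wilhelm and Kern-Isberner [7], who use them to compute impacts and draw skeptical c-inferences locally. As reported in [8], agreement of global and local constraints has also been derived and used under assumptions on the signatures, for generalized safe conditional syntax splittings [9] and for safe decompositions into c-LEG networks [10]. Theorem 1 makes no assumption on the signatures of the subbases. Our detailed comparison of proofs is with [8]; the descriptions of [7, 9, 10] rest on their abstracts and on the account in [8].

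## 6. Conclusion and Future Work

A local constraint is the global constraint with all outside impacts set to zero. If the global constraint is equivalent to one that does not mention these impacts, this substitution changes nothing. For consistent belief bases, this shows that fully localized splittings with respect to any constraint-preserving reduction are safe conditional c-solution splittings. For $\theta$, evaluating (1) on vectors of zeros and ones also shows that the reduced constraints are identical. A natural next question is which applications of rules spanning several constraints, such as R6, are compatible with a given cover.
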